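# Small-Step Adam with $L_2$ Regularization Prunes Gaussian-Initialized Two-Layer Rectifier Networks to Logarithmic Width on Linearly Independent Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wide neural networks are easy to train but costly to deploy. Yaguchi et al. found that Adam with an $L_2$ penalty sends most neurons of a rectifier network to zero, and that the number left hardly depends on the initial width $m$. We determine this number up to constant factors, from random initialization, for two-layer networks with squared loss. We take a small penalty and a small $\epsilon$, and work in the limit of small steps $\alpha$ with $1-\beta_2$ a large multiple of $\alpha$. Training stops at a fixed gradient tolerance. For linearly independent inputs and arbitrary labels, Adam then fits the data with $\Theta(\log m)$ neurons from Gaussian initial weights, $\Theta(m^{2/3})$ from uniform ones, and $\Theta(1)$ from Laplace ones. A modified initialization gives $\Theta(1)$ on every dataset without collinear inputs. From the same initializations, momentum SGD returns a network in which $\Omega(m)$ neurons must be kept. The reason is that Adam soft-thresholds the initial weights, whereas SGD rescales them.

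## I. Introduction

Networks are usually trained with many more neurons than they need, and the surplus has to be removed before they run on small devices. Yaguchi et al. [1] reported that Adam [2] does much of this by itself. With ReLU activations and an ordinary $L_2$ penalty, most weight vectors fell below $10^{-15}$, while under momentum SGD (mSGD) none did. On MNIST, hidden layers of width 500, 1000 and 2000 ended with 291, 300 and 288 neurons.

The theory in [1] concerns the decay of one weight whose loss gradient is assumed to vanish. It leaves open why active neurons disappear, which neurons remain, and how many. We answer these questions for two-layer networks by following all neurons from initialization to the stopping time.

A wide network starts with squared norm of order $m$ but needs only a bounded amount, so the penalty must remove the excess. SGD does so by multiplying all weights by a common factor. Adam instead subtracts a common amount from their magnitudes. Neurons therefore vanish in order of initial size, whether or not they are active, until the remaining squared norm is bounded. For Gaussian weights, the last survivors exceed the subtracted amount by about $1/\sqrt{\log m}$, so there are about $\log m$ of them.

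We prove three results for datasets without collinear inputs.

- When mSGD reaches a fixed gradient tolerance, every subset of its neurons that fits the data has size $\Omega(m)$ (Proposition III.2).
- From Gaussian weights, Adam's sparsity at each fixed time follows an explicit curve that tends to 100%, while the training error tends to zero as $m\to\infty$ (Theorem III.3).
- Suppose the penalty is small and the inputs are linearly independent. For every symmetric log-concave initialization, the width left by Adam at the same tolerance has the order of a squared hazard rate of that distribution. A special initialization removes the independence assumption and leaves a width bounded in $m$ (Theorem III.4).

All three concern squared loss with every weight penalized, in the small-step limit of Proposition III.1. For Adam, $\epsilon$ must be small and $1-\beta_2$ a large multiple of $\alpha$. Constants may depend on the data, and we make no claim about the limit of infinite training time. The experiments in [1] use batch normalization, cross-entropy and finite steps, so the agreement with them is qualitative.

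Section II gives the setting, Section III states the results, and Section IV reviews earlier work. Section V concludes, and the appendices contain the proofs.

## II. Method

### A. Problem Setting

We are given samples $(x_p,y_p)\in\mathbb R^d\times\mathbb R$, $p=1,\dots,n$. Throughout, the inputs are nonzero, no two are collinear, and $y=(y_p)\neq0$. A bias may be included as a constant input coordinate. On $\mathbb R^n$ we use $\langle f,f'\rangle=\frac1n\sum_pf_pf'_p$ and its norm $\|\cdot\|$. For parameters, $|\cdot|$ is the Euclidean norm.

The parameters are $\theta=(a,W)=(a_j,w_j)_{j=1}^m$. The outputs and the objective are
$$
f=\sum_{j=1}^m a_j\phi(w_j),\qquad \phi(w)=\big(\max(w\cdot x_p,0)\big)_{p=1}^n,\qquad F=\tfrac12\|f-y\|^2+\tfrac\lambda2|\theta|^2,
$$
where $0<\lambda\le1$ is fixed.

Let $g_k$ be the gradient of $F$ on an independent, uniformly drawn mini-batch of any fixed size, with ReLU derivative $0$ at $0$. Starting from $\bar g_0=v_0=0$, Adam computes
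$$
\bar g_k=\beta_1\bar g_{k-1}+(1-\beta_1)g_k,\qquad v_k=\beta_2v_{k-1}+(1-\beta_2)g_k^2,
$$
$$
\theta_k=\theta_{k-1}-\alpha\frac{\bar g_k/(1-\beta_1^k)}{\sqrt{v_k/(1-\beta_2^k)}+\epsilon}.
$$
The mSGD update is $\theta_k=\theta_{k-1}-\alpha\bar g_k$.

The initial $a_j$ are i.i.d. $\mathcal N(0,\sigma^2/m)$ with $\sigma\ge0$. Independently of them, the initial $w_j$ are i.i.d. with a law of one of two types, which does not depend on $m$.

- **Entrywise.** The entries are i.i.d. with a symmetric log-concave density. We put $Q(t)=\Pr(|w_{ji}|>t)$. This includes the initializer of He et al. [3].
- **Offset.** Here $w_{ji}=Y_{ji}+\operatorname{sign}(Y_{ji})Z_j$, where the $Y_{ji}$ are uniform on $[-1,1]$, $Z_j$ is standard exponential, and all are independent. We put $Q(t)=\Pr(Z_j>t)$.

For $t\geq0$ with $Q(t)>0$, define the inverse hazard rate $h$ and the function $M$ by
$$
h(t)=-Q(t)/Q'(t),\qquad M(t)=mQ(t)h(t)^2 .
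$$
The function $M$ decreases continuously to $0$. Define $t_m$ by $M(t_m)=1$, and set
$$
h_m=h(t_m),\qquad N_m=h_m^{-2}.
$$

| Initial weights | $N_m$ |
|---|---|
| Gaussian with variance $s^2$ | $(2+o(1))\,s^{-2}\log m$ |
| Uniform on $[-s,s]$ | $(m/s)^{2/3}$ |
| Laplace with scale $s$ | $s^{-2}$ |
| Offset | $1$ |

### B. Model Reduction

We analyze the procedure of [1]: train until the gradient is small, then delete every neuron with $|w_j|<\xi$. We assume
$$
0<\delta:=\frac\epsilon\lambda\le\frac{h_m}{\log^2m},\qquad e^{-h_m/\delta}\le\xi\le\frac1m. \tag{1}
$$
For Gaussian weights, this asks only that $\epsilon/\lambda$ be at most a constant times $(\log m)^{-5/2}$.

Let $N_{\rm kept}$ be the number of neurons kept and $f_{\rm kept}$ their total output. To state lower bounds for every rule of deletion, let $N_{\rm need}$ be the least size of a set $I$ such that
$$
\Big\|\sum_{j\in I}a_j\phi(w_j)-y\Big\|\le\tfrac12\|y\|,
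$$
with $N_{\rm need}=\infty$ if there is no such set. Merging or refitting neurons is not counted as deletion.

## III. Theoretical Analysis

### A. Preliminaries

We use the following notation:
$$
J=F/\lambda,\qquad r=(f-y)/\lambda,\qquad u=\|r\|,\qquad \pi_j=\langle r,\phi(w_j)\rangle,
$$
$$
\rho_j=|(a_j,w_j)|_\infty,\qquad R_j=|w_j(0)|_\infty,\qquad L=\sqrt n\max_p|x_p|_1 .
$$
Note that $\|\phi(w)-\phi(w')\|\le L|w-w'|_\infty$. The gradients of $J$ form the set $\mathcal G(\theta)$ of vectors $g$ with
$$
g_{a_j}=q_j:=a_j+\pi_j,\qquad g_{w_j}=w_j+\frac{a_j}n\sum_pr_ps_{jp}x_p ,
$$
where $s_{jp}$ is any subgradient of ReLU at $w_j\cdot x_p$. The map $\mathcal G$ has compact convex values and a closed graph. For $0<\eta\le1$, the **stopping time** $t_\eta$ is the first time at which $\mathcal G(\theta)$ contains a vector of norm at most $\eta$.

For a coordinate $\theta_i$ of neuron $j$, put
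$$
b_i=Lu\rho_j,\qquad B_i=|\theta_i|+b_i+\delta .
$$
Every full or mini-batch gradient of $J$ satisfies $|g_i-\theta_i|\le b_i$.

An **mSGD path** is a Lipschitz curve with $-\dot\theta\in\mathcal G(\theta)$ almost everywhere. An **Adam path** is a Lipschitz curve that satisfies the following almost everywhere.

- **(P1)** $|\dot\theta_i|\le1$ for every coordinate $i$.
- **(P2)** $\frac{d}{dt}|\theta_i|\le-(|\theta_i|-b_i)_+/B_i+(b_i-|\theta_i|)_+/\delta$ for every coordinate $i$.
- **(P3)** $q_j\dot a_j\le-q_j^2/B_{a_j}$ for every neuron $j$.
- **(P4)** $\dot J\le-\min_{g\in\mathcal G(\theta)}\sum_ig_i^2/B_i$.

These paths describe the two algorithms at small step sizes.

**Proposition III.1.** *Fix $m$, $\theta_0$, $\epsilon>0$, $\beta_1\in[0,1)$, a horizon $T$ and an accuracy $\zeta>0$. For every sufficiently large $\gamma$, Adam with $\beta_2=1-\gamma\alpha$ has the following property. With probability tending to one as $\alpha\to0$, some Adam path from $\theta_0$ satisfies $|\theta_k-\theta(k\alpha)|\le\zeta$ whenever $k\alpha\le T$. The same holds for mSGD and an mSGD path, with time $k\alpha\lambda$.*

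### B. Convergence Analysis

Fix a failure probability $\vartheta\in(0,1)$. Positive constants $c,C$ may depend on the data, the initial law and $\vartheta$. Constants $C_\lambda$ may also depend on $\lambda$. None depends on $m$ or $\epsilon$. We assume (1) and take $m$ sufficiently large in terms of all fixed quantities.

**Proposition III.2.** *For either type of initialization, there is a time $\tilde\tau=\frac12\log m+O(1)$ such that, with probability at least $1-\vartheta$, every mSGD path satisfies*
$$
F\le C\lambda,\qquad N_{\rm need}\ge c\,e^{-C_\lambda s}\,m
$$
*at time $\tilde\tau+s$, for all $s\ge0$. The stopping time $t_\eta$ corresponds to some $s\in[0,C/\eta^2]$.*

So mSGD stops with a network from which a constant fraction of the neurons cannot be deleted. Under Adam, the sparsity grows steadily while the data stay fitted.

**Theorem III.3.** *Let the initialization be entrywise Gaussian, and fix $t>0$. As $m\to\infty$, in probability and uniformly over Adam paths, the network at time $t$ satisfies*
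$$
N_{\rm kept}/m\to1-(1-Q(t))^d,\qquad \|f_{\rm kept}-y\|\to0 .
$$

Our main result follows this process to the stopping time.

**Theorem III.4.** *Assume one of the following.*

- *The initialization is entrywise, and the $2d$ vectors $\phi(\pm\mathbf e_i)$ span $\mathbb R^n$, where $\mathbf e_i$ are the coordinate vectors.*
- *The initialization is offset.*

*There is a time $\tau\le t_m$ such that, with probability at least $1-\vartheta$, every Adam path satisfies the following at time $\tau+sh_m$, for all $s\ge0$.*

1. *$F\le C\lambda$ and $\|f_{\rm kept}-y\|^2\le C\lambda$.*
2. *Every kept neuron is among the $Ce^{C_\lambda s}N_m$ neurons with the largest initial size $R_j$.*
3. *$N_{\rm need}\ge c\,e^{-C_\lambda s}N_m$.*

*The stopping time $t_\eta$ corresponds to some $s\in[0,\exp(C_\lambda/\eta^4)]$. Hence, for fixed $\eta$ and $\lambda\le\|y\|^2/(4C)$, the reduction returns a network with*
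$$
N_{\rm kept}=\Theta(N_m).
$$

The spanning condition holds for linearly independent inputs, because $\phi(\mathbf e_i)-\phi(-\mathbf e_i)$ is the $i$th column of the data matrix. The proof also shows that the neurons outside the set in statement 2 have $\rho_j\le e^{-2h_m/\delta}$. This explains why a very wide range of thresholds $\xi$ works.

In Proposition III.1, $\zeta$ can be chosen after $m$ and $\epsilon$. Statements 1–3 therefore carry over to the iterates on any finite horizon. At time $t_\eta$, the iterate is within $\zeta$ of a point that meets the tolerance.

The main difficulty is a feedback loop. Soft thresholding requires a small residual, but the residual has to be corrected by neurons that keep disappearing. For Gaussian weights, the total timing error must be of order $1/\sqrt{\log m}$ over a period of length $\sqrt{\log m}$. Lemma C.3 supplies the required bound on the residual.

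## IV. Related Work

Mehta et al. [4] studied the sparsity of [1] experimentally in convolutional networks. The resemblance of Adam to sign descent is well known [5]. The closest statement to our starting point is by Sabri [6]. He shows that a slowly varying weight whose gradient is dominated by the penalty moves toward zero by about $\alpha$ per step. There, as in [1], the domination is a hypothesis on one weight. We prove that it arises across a wide network and determine how long it lasts.

Other explanations of sparsity rely on gradient noise. Chen et al. [7] give conditions under which noise attracts SGD to subnetworks. Li, Wen and Lyu [8] derive the slow drift of Adam near a manifold of minimizers, over order $\alpha^{-2}$ steps, and apply it to sparse regression with diagonal linear networks. The effect proved here needs no noise, starts at random initialization, and takes order $\alpha^{-1}$ steps.

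Regularized two-layer networks have sparse minimizers [9], and training can align their neurons along few directions. Liang et al. [10] study this for noisy SGD in the mean-field regime, and Xu et al. [11] for gradient flow with weight decay. These dynamical results concern directions, which many nonzero neurons may share. We know of no earlier result that gives the order of the number of neurons left by Adam from random initialization, or its dependence on the tail of the initial law.

Several ingredients are borrowed. The uniform shrinkage behind Proposition III.2 is known in related settings [11], [12]. Proposition III.1 combines the continuous-time scaling of [13] with the nonsmooth chain rule used in [14]. Its logarithmic bound on Adam's average speed follows an idea of Xie and Li [15].

## V. Conclusions

In the small-step regime studied here, Adam with an $L_2$ penalty first acts on a wide two-layer network as magnitude pruning of its initial weights. For linearly independent inputs and a small penalty, the width at the stopping time is set by the tail of the initialization, and is logarithmic for Gaussian weights. Under mSGD it stays linear. It remains open to find the width at the stopping time for Gaussian weights when $n\gg d$, and to treat deeper networks, practical step sizes and infinite training time.

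## References

[1] A. Yaguchi, T. Suzuki, W. Asano, S. Nitta, Y. Sakata, A. Tanizawa, "Adam induces implicit weight sparsity in rectifier neural networks," ICMLA, 2018.

[2] D. Kingma, J. Ba, "Adam: A method for stochastic optimization," ICLR, 2015.

[3] K. He, X. Zhang, S. Ren, J. Sun, "Delving deep into rectifiers," ICCV, 2015.

[4] D. Mehta, K. I. Kim, C. Theobalt, "On implicit filter level sparsity in convolutional neural networks," CVPR, 2019.

[5] L. Balles, P. Hennig, "Dissecting Adam: The sign, magnitude and variance of stochastic gradients," ICML, 2018.

[6] M. Sabri, "Coupled weight decay inflates forgetting in continual learning," arXiv:2612.24452, 2026.

[7] F. Chen, D. Kunin, A. Yamamura, S. Ganguli, "Stochastic collapse: How gradient noise attracts SGD dynamics towards simpler subnetworks," NeurIPS, 2023.

[8] X. Li, H. Wen, K. Lyu, "Adam reduces a unique form of sharpness: Theoretical insights near the minimizer manifold," NeurIPS, 2025.

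[9] F. Bach, "Breaking the curse of dimensionality with convex neural networks," JMLR, 2017.

[10] S. Liang, T. Jacobs, G. Montúfar, "Implicit bias of SGD in multivariate ReLU networks: Effective width collapse," arXiv:2607.03613, 2026.

[11] C. Xu, P. Lin, Z. Zhou, Z.-Q. J. Xu, "Weight decay and neuron condensation: A three-stage analysis of two-layer ReLU networks," arXiv:2610.04533, 2026.

[12] K. Lyu, J. Jin, Z. Li, S. Du, J. Lee, W. Hu, "Dichotomy of early and late phase implicit biases can provably induce grokking," ICLR, 2024.

[13] A. Barakat, P. Bianchi, "Convergence and dynamical behavior of the ADAM algorithm for nonconvex stochastic optimization," SIAM J. Optim., 2021.

[14] D. Davis, D. Drusvyatskiy, S. Kakade, J. Lee, "Stochastic subgradient method converges on tame functions," Found. Comput. Math., 2020.

[15] S. Xie, Z. Li, "Implicit bias of AdamW: $\ell_\infty$ norm constrained optimization," ICML, 2024.

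[16] H. E. Daniels, "The statistical theory of the strength of bundles of threads. I," Proc. R. Soc. A, 1945.

## Appendices

### A. Small-Step Limit (Proposition III.1)

Along a Lipschitz curve, $w_j\cdot x_p$ has derivative zero almost everywhere on its zero set. So the chain rule $\dot J=g\cdot\dot\theta$ holds almost everywhere for every $g\in\mathcal G(\theta)$.

Divide all gradients by $\lambda$, which replaces $\epsilon$ by $\delta$. Stop the iterates if they leave the ball of radius $\sqrt{2J(\theta_0)}+1$. The gradients are bounded in this ball, so the interpolated iterates are uniformly Lipschitz in time.

*The limit $\alpha\to0$.* By Doob's inequality, the martingale $\alpha\sum_{k\le t/\alpha}(g_k-\mathbb E[g_k\mid\text{past}])$ tends to zero locally uniformly in probability. Every sequence $\alpha\to0$ thus has a subsequence along which this holds almost surely.

Consider any locally uniform limit $\theta(\cdot)$ along that subsequence. Passing to a further subsequence, the step functions $g_k$ and $g_k^2$ have weak limits $g$ and $G$. The conditional means lie in $\mathcal G(\theta_{k-1})$ and also converge weakly to $g$. Since $\mathcal G$ has convex values and a closed graph, almost everywhere
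$$
g\in\mathcal G(\theta),\qquad g_i^2\le G_i\le(|\theta_i|+b_i)^2 .
$$
The differences $\bar g_k-g_k=-\frac{\beta_1}{1-\beta_1}(\bar g_k-\bar g_{k-1})$ telescope, so $\bar g_k$ also has weak limit $g$. The second moments converge locally uniformly to the solution of $\dot v=\gamma(G-v)$, $v(0)=0$. Therefore
$$
\dot\theta_i=-g_i/D_i,\qquad D_i=\sqrt{v_i/(1-e^{-\gamma t})}+\delta. \tag{2}
$$
The chain rule gives $\dot J=-\sum_i g_i^2/D_i\le0$, so the limit never reaches the boundary of the ball. Hence the distance on $[0,T]$ from the iterates to the set of such solutions tends to zero in probability. The same argument with $D_i=1$ proves the claim for mSGD.

*The limit $\gamma\to\infty$.* The solutions of (2) are Lipschitz uniformly in $\gamma$. By compactness, it suffices to show that each of their limits is an Adam path.

The quantity $v_i/(1-e^{-\gamma t})$ is an average of past values of $G_i$ with mean lag at most $1/\gamma$. So $\delta\le D_i\le B_i+o(1)$ uniformly, and (P2)–(P4) hold up to $o(1)$. Their integrated forms pass to the limit. For (P2), the right side is continuous in $\theta$. For (P3), $q_j$ converges uniformly and $\dot a_j$ weakly. For (P4), the minimum is lower semicontinuous and Fatou's lemma applies. Finally,
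$$
\dot\theta_i^2\le\frac{G_i}{v_i+\delta^2}\le1+\frac1\gamma\frac d{dt}\log(v_i+\delta^2).
$$
Thus $\int_s^t\dot\theta_i^2\le t-s+O(1/\gamma)$, which gives (P1) in the limit. ∎

### B. Convergence of mSGD (Proposition III.2)

#### 1) Facts used for both optimizers

Let $E=\frac\lambda2u^2+\frac12|a|^2$, so that $J=E+\frac12|W|^2$. Since $f=y+\lambda r$,
$$
a\cdot\pi=\langle r,f\rangle=\langle r,y\rangle+\lambda u^2,\qquad\text{so}\qquad |\pi|^2\le q\cdot\pi+\|y\|u. \tag{3}
$$
For $g\in\mathcal G(\theta)$ we have $\sum_j(w_j\cdot g_{w_j}-a_jg_{a_j})=|W|^2-|a|^2$. Hence
$$
|g|\ge(|W|^2-|a|^2)/|\theta|. \tag{4}
$$
A set $I$ as in the definition of $N_{\rm need}$ satisfies $\|y\|/2\le L\sum_{j\in I}\rho_j^2$. By Cauchy–Schwarz,
$$
N_{\rm need}\ge c\Big/\sum_j\rho_j^4. \tag{5}
$$

Call a finite set $V\subset[-1,1]^d$ *spanning* if $\phi(V)$ spans $\mathbb R^n$. The functions $w\mapsto\max(w\cdot x_p,0)$ have kinks on distinct hyperplanes, so they are linearly independent. Spanning sets therefore exist, and by homogeneity they exist in every neighborhood of $0$.

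Given such a set, choose $c_V>0$ with $\max_{\nu\in V}|\langle r,\phi(\nu)\rangle|\ge c_V\|r\|$ for all $r$. Put $\kappa=c_V/(16L)\le1/16$. Suppose that, for each $\nu\in V$, at least $N$ neurons satisfy $|w_j-\ell_j\nu|_\infty\le8\kappa\ell_j$ with some $\ell_j\ge\ell$. For any $r$, the neurons belonging to the maximizing $\nu$ have $|\langle r,\phi(w_j)\rangle|\ge c_V\ell\|r\|/2$. It follows that
$$
|\pi|^2\ge cN\ell^2u^2,\qquad |W|^2\ge cN\ell^2. \tag{6}
$$

By Markov's inequality and a Gaussian tail bound, with probability at least $1-\vartheta/3$,
$$
|a(0)|\le C,\qquad |a(0)|_\infty\le m^{-2/5},\qquad E(0)\le C/\lambda. \tag{7}
$$

#### 2) Proof of the proposition

Both types of initial law give positive probability to every open set near $0$. Choose $V$ in that region. With probability tending to one, each $\nu\in V$ has at least $cm$ neurons with $|w_j(0)-\nu|_\infty\le\kappa$, and $\sum_j\rho_j(0)^4\le Cm$.

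Put $\tilde M(t)=me^{-2t}$ and $U(t)=\int_0^tu$. Define $\tilde\tau$ by $\tilde M(\tilde\tau)=M_0$, where $M_0$ is a large constant chosen below. Since $|g_i-\theta_i|\le Lu\rho_j$, Gronwall's inequality gives
$$
\big|e^t(a_j,w_j)(t)-(a_j,w_j)(0)\big|_\infty\le(e^{LU(t)}-1)\rho_j(0). \tag{8}
$$

We first work on the part of $[0,\tilde\tau]$ where $e^{LU}-1\le\kappa$. There (6) and (8) give $c\tilde Mu^2\le|\pi|^2\le C\tilde Mu^2$, so (3) yields
$$
u\le C\big(1/\tilde M+|q|/\sqrt{\tilde M}\big).
$$
The chain rule and (3) then give
$$
\dot E=-|q|^2-\sum_j|g_{w_j}-w_j|^2-\langle r,f\rangle\le-|q|^2+\|y\|u\le-\tfrac12|q|^2+C/\tilde M .
$$
Consequently, for $t'<t$,
$$
E(t)+\tfrac12\int_{t'}^t|q|^2\le E(t')+C,\qquad \int_{t'}^tu\le C\sqrt{\frac{1+E(t')}{\tilde M(t)}} . \tag{9}
$$

Taking $t'=0$ shows that $U=o(1)$ on $[0,\tilde\tau/2]$. Since $\tilde\tau\to\infty$, it also shows that $|q(t')|\le1$ at some $t'\le\tilde\tau/2$. At that time $2E=a\cdot q-\langle r,y\rangle\le\sqrt{2E}+C$, so $E(t')\le C$. Applying (9) from this $t'$ gives $U\le o(1)+C/\sqrt{M_0}$. For large $M_0$, the condition $e^{LU}-1\le\kappa$ therefore holds on all of $[0,\tilde\tau]$.

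On this interval $|W|^2\ge c\tilde M$. Also $|a|^2\le C/\lambda$ before $t'$, where $\tilde M\ge\sqrt m$, and $|a|^2\le C$ after $t'$. For large $M_0$, (4) then gives $t_\eta>\tilde\tau$.

Now fix $M_0$, so that $J(\tilde\tau)\le C$. Afterwards $\dot J=-|g|^2$, which implies $J\le C$, $u\le C_\lambda$ and $t_\eta\le\tilde\tau+C/\eta^2$. By (8), $\sum_j\rho_j(\tilde\tau+s)^4\le Ce^{C_\lambda s}/m$, and (5) completes the proof. ∎

### C. Convergence of Adam (Theorems III.3 and III.4)

Let $M_0$ be a large constant. Until part 6, the constants $c,C$ do not depend on it. For Theorem III.4, define $\tau$ by $M(\tau)=M_0$. For Theorem III.3, let $\tau$ be the given time and allow constants to depend on it. In both cases write
$$
M_*=M(\tau)\ge M_0,\qquad h_*=h(\tau)\ge h_m .
$$
Let $T_t$ denote coordinatewise soft thresholding, $T_t(w)_i=\operatorname{sign}(w_i)(|w_i|-t)_+$.

#### 1) The initial weights

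The function $Q$ is the tail of a nonincreasing log-concave density on $[0,\infty)$. So $\log Q$ is concave and $h$ is nonincreasing. For $t\ge0$ we obtain
$$
Q(t+x)\le Q(t)e^{-x/h(t)}\quad(x\in\mathbb R),\qquad
\frac{h(t+x)}{h(t)}\ge\frac{Q(t+x)}{Q(t)}\ge1-\frac x{h(t)}\quad(x\ge0), \tag{10}
$$
wherever these quantities are defined. Taking $t=0$ gives $h_m\ge cm^{-1/3}$ and $t_m\le C\log m$. In particular, $m^{-2/5}$ and $\delta\log m$ are both $o(h_m)$.

The function $h/M=\frac d{dt}\frac1{mQ}$ is nondecreasing, and $h\ge h_*$ on $[0,\tau]$. Hence
$$
\sup_{[0,\tau]}\frac hM\le\frac{h_*}{M_*},\qquad \int_0^\tau\frac{h^k}{M}\,dt\le\frac{h_*^{k+1}}{M_*}\quad(k=-1,0,1). \tag{11}
$$

We claim that there is a spanning set $V$ such that, for all $t\le\tau$ and $\nu\in V$, with $h=h(t)$,
$$
\Pr\big(|T_t(w_j(0))-\ell\nu|_\infty\le\kappa h\ \text{ for some }\ell\in[h/2,h]\big)\ge cQ(t). \tag{12}
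$$

- *Entrywise case of Theorem III.4.* Take $V=\{\pm\mathbf e_i\}$ and choose $c_1>0$ with $c_1\le\kappa h(c_1)$. It suffices that $\pm w_{ji}\in(t+h/2,t+h]$ and that the other entries have size at most $c_1$. By (10), this has probability at least $\frac12(\frac12-\frac1e)Q(t)(1-Q(c_1))^{d-1}$.
- *Offset case.* Take any spanning $V$. It suffices that $Z_j\in(t,t+\kappa/2]$ and $|Y_j-\nu|_\infty\le\kappa/2$.
- *Theorem III.3.* Take any spanning $V$. It suffices that $|w_j(0)-h\nu-t\operatorname{sign}\nu|_\infty\le\kappa h$. This probability is bounded below on the fixed interval $[0,\tau]$.

**Lemma C.1.** *With probability at least $1-\vartheta$, the bounds (7) and the following hold.*

*(a) $\#\{j:R_j>t\}\le CmQ(t)$ for all real $t$.*

*(b) For all $t\le\tau$ and $\nu\in V$, at least $cmQ(t)$ neurons satisfy $|T_t(w_j(0))-\ell_j\nu|_\infty\le3\kappa h(t)$ for some $\ell_j\in[h(t)/2,\,3h(t)/2]$.*

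*Proof.* Daniels' inequality [16] states that, for i.i.d. continuous variables, the empirical tail exceeds $A\geq1$ times the true tail somewhere with probability at most $1/A$. Since $\Pr(R_j>t)\le\max(d,e)Q(t)$, this gives (a).

For (b), use the grid $s_0=0$, $s_{l+1}=s_l+\kappa h(s_l)$. By (10), $Q(s_{l+1})\le e^{-\kappa}Q(s_l)$. Apply Chebyshev's inequality and sum the resulting geometric series. Except with probability $C/(mQ(\tau))\le C/M_0$, each event (12) at a grid point $s_l\le\tau$ occurs for at least half the expected number of neurons.

For $t\in[s_l,s_{l+1}]$, the map $T_t$ differs from $T_{s_l}$ by at most $\kappa h(s_l)$. Also $h(t)\le h(s_l)\le\frac32h(t)$ by (10). So the same neurons satisfy (b) at time $t$. ∎

We work on this event from now on. Part (a) implies $\max_jR_j\le C\log m$. Integrating (a) with the help of (10) gives, for $h=h(t)$, $x\ge0$ and $k=1,\dots,4$,
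$$
\#\{j:R_j>t-xh\}\le Ce^xM(t)h^{-2},\qquad \sum_j(R_j-t+xh)_+^k\le Ce^xM(t)h^{k-2}. \tag{13}
$$

#### 2) The size of one neuron

Let $\Lambda(\rho)=\rho+\delta\log\rho$, with $\Lambda(0)=-\infty$. This function measures large neurons on a linear scale and tiny ones on a logarithmic scale.

**Lemma C.2.** *For $t'\le t$, we have $\Lambda(\rho_j(t))\le\Lambda(\rho_j(t'))-(t-t')+2L\int_{t'}^tu$.*

*Proof.* Almost everywhere, $\dot\rho_j$ is the derivative of $|\theta_i|$ for a largest coordinate $i$. By (P2), $\dot\rho_j\le Lu\rho_j/\delta$, so a zero neuron stays zero. We may therefore assume $\rho_j>0$ on $[t',t]$. Then $\frac d{dt}\Lambda(\rho_j)=(1+\delta/\rho_j)\dot\rho_j$.

If $Lu\le1$, (P2) bounds this by $-\frac{1-Lu}{1+Lu}\le-1+2Lu$. If $Lu>1$, (P1) and (P2) bound it by $1+(Lu-1)\le-1+2Lu$. ∎

#### 3) The residual

Let $K$ be a constant that depends only on the constant in (7); it is specified in part 4. Call $t\le\tau$ **regular** if the following hold at time $t$, with $h=h(t)$.

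- **(R1)** $|a|\le K$.
- **(R2)** $\rho_j\le\max(R_j-t+h,\ m^{-2})$ for all $j$.
- **(R3)** $|w_j-T_t(w_j(0))|_\infty\le\kappa h$ whenever $R_j\le t+2h$.

Put $S=\sum_jq_j^2/B_{a_j}$.

**Lemma C.3.** *At a regular time, with $M=M(t)$ and $z=Sh$,*
$$
u\le C\Big(\frac{1+z}M+\sqrt{\frac zM}\Big),\qquad\text{and}\qquad z\ge cM\ \text{ if }u\ge1. \tag{14}
$$
*At almost every regular time,*
$$
\dot E\le-\frac S2+\frac C{Mh}. \tag{15}
$$

*Proof.* Let $\mathcal A=\{j:R_j>t-h\}$. By (R2) and (13), $|\mathcal A|\le CM/h^2$ and $\sum_j\rho_j^k\le CMh^{k-2}$ for $k=1,\dots,4$. Put
$$
\omega=M^{-1/2}+u+\delta/h .
$$
Since $B_{a_j}=|a_j|+Lu\rho_j+\delta$, these bounds, (R1) and Cauchy–Schwarz give
$$
\sum_jB_{a_j}\rho_j^2\le ChM\omega,\qquad \sum_{j\in\mathcal A}B_{a_j}\le CM\omega/h. \tag{16}
$$

The neurons of Lemma C.1(b) have $R_j\le t+2h$. By (R3), they satisfy $|w_j-\ell_j\nu|_\infty\le4\kappa h\le8\kappa\ell_j$. So (6) gives
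$$
|\pi|^2\ge cMu^2,\qquad |W|^2\ge cM. \tag{17}
$$
By Cauchy–Schwarz and (16), $q\cdot\pi\le Lu\sum_j|q_j|\rho_j\le Cu\sqrt{zM\omega}$. Together with (3) and (17), this yields
$$
Mu\le C\big(1+\sqrt{zM\omega}\big). \tag{18}
$$
Since $\omega\le u+2$, the first part of (14) follows.

Next, (P1) and (P3) give
$$
\dot E=\sum_jq_j\dot a_j+\sum_ja_j\Big\langle r,\frac d{dt}\phi(w_j)\Big\rangle\le-S+Lu|a|_1 .
$$
The neurons outside $\mathcal A$ contribute at most $1/m$ to $|a|_1$. On $\mathcal A$ we can use either (R1), or $|a_j|\le|q_j|+Lu\rho_j$ with (16) and (18). This gives the two bounds
$$
h|a|_1\le C\sqrt M,\qquad h|a|_1\le C\big(1+\sqrt{zM\omega}\big). \tag{19}
$$
Multiplying the second by (18) gives $Luh|a|_1\le C_1(1/M+\omega z)$ for some constant $C_1\ge1$. For large $M_0$ and $m$, we have $M^{-1/2}+\delta/h\le1/(4C_1)$. There are now two cases.

If $u\le1/(4C_1)$, then $C_1\omega\le\frac12$, and (15) follows.

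If $u>1/(4C_1)$, then $\omega\le2u$ and $Mu\ge M_0/(4C_1)$ is large. So (18) implies $Mu\le Cz$, which proves the second part of (14). The first bound in (19) now gives $Luh|a|_1\le Cz/\sqrt M\le z/2$, and (15) follows again. ∎

#### 4) The thresholding phase

**Lemma C.4.** *Every $t\in[0,\tau]$ is regular. There is also a time $t_1\le m^{-1/2}$ such that, for $t\in[t_1,\tau]$ and $U(t)=\int_{t_1}^tu$,*
$$
E(t)+\int_{t_1}^tS\le C,\qquad U(t)\le Ch_*/\sqrt{M_*}, \tag{20}
$$
$$
\Lambda(\rho_j(t))\le R_j-t+2LU(t)+o(h_m)\le R_j-t+h_*/2. \tag{21}
$$

*Proof. The initial fit.* By (P1) and (7), for $t\le m^{-1/2}$ we have $|a|\le C_2$ for a constant $C_2$, and (R2) and (R3) hold. Put $E_1=(1+C_2^2)/2$ and $K=\sqrt{2E_1+2}$. These times are then regular.

If $u\ge1$ throughout $[0,m^{-1/2}]$, Lemma C.3 would give $\dot E\le-cm$ there. This is impossible for large $m$, since $E\ge0$ and $E(0)\le C/\lambda$. Hence some $t_1\le m^{-1/2}$ has $u(t_1)\le1$, and so $E(t_1)\le E_1$.

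Let $t_2\le\tau$ be the largest time such that
$$
E\le E_1+1,\qquad U\le\kappa^2h_*/(100L)\qquad\text{on }[t_1,t_2]. \tag{22}
$$
We show that every $t\in[t_1,t_2]$ is regular. Condition (R1) is immediate.

*Condition (R2).* We have $\rho_j(t_1)\le R_j+2m^{-2/5}\le m$. So Lemma C.2 gives (21) on $[t_1,t_2]$. If $\rho_j\ge m^{-2}$, then $\rho_j\le\Lambda(\rho_j)+2\delta\log m$. Therefore
$$
\rho_j(t)\le\max(R_j-t+h_*,\ m^{-2}), \tag{23}
$$
which implies (R2).

*Condition (R3).* Fix $t$, put $h=h(t)$, and let $w$ be an entry of $w_j$, where $R_j\le t+2h$. By (P1), $|w(t)|\ge(|w(0)|-t)_+$, and the sign is unchanged if this bound is positive. It remains to prove $|w(t)|\le(|w(0)|-t)_++\kappa h$, so assume $|w(t)|>\kappa h$.

Where $w\neq0$, (P1) and (P2) give
$$
\frac d{ds}|w|\le-1+\frac{2Lu\rho_j+\delta}{|w|}.
$$
Let $s'$ be the smallest time in $[t_1,t]$ such that $|w(s)|\ge(\kappa h+t-s)/2$ on $[s',t]$. By (23), $\rho_j(s)\le t-s+3h$, so $\rho_j/|w|\le6/\kappa$ on this interval. Integrating and using (22),
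$$
|w(s')|\ge|w(t)|+t-s'-\frac{12L}{\kappa}U(t)-2\delta\log\Big(1+\frac t{\kappa h}\Big)\ge|w(t)|+t-s'-\frac{\kappa h}4 .
$$
The defining inequality is thus strict at $s'$, which forces $s'=t_1$. Hence $|w(0)|\ge|w(t)|+t-2t_1-\kappa h/4$, and (R3) follows.

*Closing the argument.* Integrate (15) over $[t_1,t]$ for $t\le t_2$. By (11),
$$
E(t)+\tfrac12\int_{t_1}^tS\le E_1+C/M_* .
$$
Integrate (14) in the same way. By (11) and Cauchy–Schwarz,
$$
U(t)\le C\Big[\frac{h_*}{M_*}\Big(1+\int_{t_1}^tS\Big)+\Big(\int_{t_1}^tS\cdot\int_0^\tau\frac hM\Big)^{1/2}\Big]\le\frac{Ch_*}{\sqrt{M_*}} .
$$
For large $M_0$, both inequalities in (22) are therefore strict at $t_2$. By continuity, $t_2=\tau$. ∎

#### 5) Proof of Theorem III.3

We first record two consequences of (1), which part 6 also uses:
$$
\Lambda(\rho_j)\le-2h_m\ \Longrightarrow\ \rho_j\le e^{-2h_m/\delta}\ \Longrightarrow\ |w_j|<\xi, \tag{24}
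$$
$$
\|f-f_{\rm kept}\|\le L\xi|a|_1\le L|a|/\sqrt m. \tag{25}
$$

In this theorem $M_*\ge cm$, so $U(\tau)\to0$. Also $h_m\to0$. Fix $\zeta>0$. For large $m$, (21) and (24) show that every neuron with $R_j\le\tau-\zeta$ is deleted. By (P1), every neuron with $R_j\ge\tau+\zeta$ is kept. The law of large numbers gives the limit $\Pr(R_j>\tau)=1-(1-Q(\tau))^d$ for the kept fraction.

By (20), some $t'\in[\tau-m^{-3/4},\tau]$ has $S(t')\le Cm^{3/4}$. Then (14) gives $u(t')\le Cm^{-1/8}$. By (15), $E(\tau)\le E(t')+C/m$, and by (P1), $|a(\tau)-a(t')|\le m^{-1/4}$. Hence $\lambda u(\tau)^2\le Cm^{-1/4}$. With (25), this gives $\|f_{\rm kept}-y\|\to0$. Since $\vartheta$ is arbitrary, both limits hold in probability. ∎

#### 6) Proof of Theorem III.4

On $[0,\tau]$ we have $|a|\le K$, and $|W|^2\ge cM_0$ by (17). For large $M_0$, (4) gives $t_\eta>\tau$. We now fix $M_0$ and let constants depend on it. Since $Q(t_m)/Q(\tau)\ge M(t_m)/M(\tau)=1/M_0$, (10) gives $h_m\le h_*\le M_0h_m$.

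*Statement 1.* By (13) and (23), $\sum_j\rho_j(\tau)^2\le C$ and $\sum_j\rho_j(\tau)^3\le Ch_m$. With (20), this gives $J(\tau)\le C$. By (P4), $J\le C$ at all later times, and so $|a|\le C$ and $u\le C_\lambda$. The statement follows from (25).

*Statement 2.* At $t=\tau+sh_m$, Lemma C.2 and (21) give
$$
\Lambda(\rho_j(t))\le R_j-\tau+(\tfrac12+C_\lambda s)h_* . \tag{26}
$$
By (24), a kept neuron must have $R_j>\tau-(3+C_\lambda s)h_*$. By (13), at most $Ce^{C_\lambda s}N_m$ neurons satisfy this.

*Statement 3.* As in (23), the bound (26) implies
$$
\rho_j(t)\le\max\big(R_j-\tau+(1+C_\lambda s)h_*,\ m^{-2}\big).
$$
By (13), $\sum_j\rho_j(t)^4\le Ce^{C_\lambda s}h_m^2$. Now apply (5).

*The stopping time.* By (P1), each neuron satisfies $\rho_j(t)\le2\rho_j(\tau)$ or $\rho_j(t)\le2(t-\tau)$. Hence
$$
\sum_j\rho_j(t)^3\le8\sum_j\rho_j(\tau)^3+2(t-\tau)\sum_j\rho_j(t)^2\le C(h_m+t-\tau).
$$
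For $\tau\le t<t_\eta$, every $g\in\mathcal G(\theta)$ satisfies $|g|>\eta$ and $|g_i|\le C_\lambda\rho_j$. Also $B_i\le C_\lambda\rho_j+\delta$ and $\delta\le h_m$. By Cauchy–Schwarz,
$$
\eta^4\le\Big(\sum_i\frac{g_i^2}{B_i}\Big)\Big(\sum_iB_ig_i^2\Big)\le C_\lambda(h_m+t-\tau)\sum_i\frac{g_i^2}{B_i}.
$$
Integrating (P4) up to $t=\tau+sh_m$ gives $\eta^4\log(1+s)\le C_\lambda J(\tau)$. So the path stops at some $s\le\exp(C_\lambda/\eta^4)$.

Finally, if $\lambda\le\|y\|^2/(4C)$, statement 1 gives $N_{\rm kept}\ge N_{\rm need}$. Statements 2 and 3 then yield $N_{\rm kept}=\Theta(N_m)$ at time $t_\eta$. ∎
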